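# The Noise Gain of Quasi-Random Sampling Near the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Recovery of a band-limited signal from noisy values at the quasi-random points $\pm T\,\mathrm{frac}(j\vartheta)$ is examined when the average sampling rate is only $1+\varepsilon$ times the Nyquist rate. Stability is measured by the noise gain, the largest ratio of the energy of a signal to its energy in the samples and outside $[-T,T]$. For fixed $\varepsilon>0$ and irrational $\vartheta$, the gain is shown to be bounded in the sample size exactly when $\vartheta$ is badly approximable. Even then its supremum over sample sizes grows faster than every power of $1/\varepsilon$. For $\vartheta=1/\varphi$, with $\varphi$ the golden ratio, the logarithm of this supremum is asymptotic to $\log^2(1/\varepsilon)/(10\log\varphi)$. For the same $\vartheta$, at the Nyquist rate and for a random sample size, a limit law involving integrated Brownian motion is obtained. Finally, for badly approximable $\vartheta$, a small change of the sampling points is shown to reduce the growth to a power law.

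## 1. Introduction

A sampling scheme is judged by how many samples it needs and by how much it amplifies their errors. Let $BL(\Omega)$ be the class of real finite energy signals with spectrum in $[-\Omega,\Omega]$. Pawlak and Rafajłowicz [15] proposed to recover $f\in BL(\Omega)$ from the data $y_j=f(\tau_j)+z_j$, where

$$\tau_j=T\,\mathrm{sgn}(j)\,\mathrm{frac}(|j|\vartheta),\qquad |j|\le n. \tag{1}$$

Here $\vartheta\in(0,1)$ is irrational and $z_j$ is zero mean noise of variance $\sigma^2$. They recommend $\vartheta=1/\varphi$, where $\varphi=(1+\sqrt5)/2$. In their analysis the oversampling ratio $\rho=\pi n/(\Omega T)$ tends to infinity.

When the noise is weak and samples are costly, one would like to take $\rho$ close to the Nyquist value 1. On an infinite uniform grid this causes no instability. We ask what it costs on the points (1). The cost is measured by the *noise gain*

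$$\Gamma(n,\rho)=\sup_{0\ne f\in BL(\Omega)}\frac{\|f\|^2}{D(f)},\qquad D(f)=\frac Tn\sum_{|j|\le n}f^2(\tau_j)+\int_{|t|>T}f^2(t)\,dt, \tag{2}$$

where $\|\cdot\|$ is the $L^2$ norm. By dilation, $\Gamma$ depends only on $\vartheta$, $n$ and $\rho$. A sequence is meant to be stopped at any length, so we also put $\Gamma^*(\rho)=\sup_n\Gamma(n,\rho)$.

The aim of this paper is to determine the growth of these quantities. For the recommended $\vartheta$ we prove that

$$\Gamma^*(1+\varepsilon)=\exp\Big(\frac{1+o(1)}{10\log\varphi}\,\log^2\frac1\varepsilon\Big),\qquad\varepsilon\to0 .$$

Thus the gain exceeds every power of $1/\varepsilon$, although the points are well separated and have discrepancy of optimal order. The cause is the reflection in (1), which lets a deficit of points build up around the origin, scale after scale.

Stability above the Nyquist density goes back to Beurling [2], whose density theorem supplies no constants. The explicit bounds of [7] require all gaps to be shorter than $\pi/\Omega$. For the golden sequence and arbitrary $n$ this needs $\rho$ of about 1.9 or more. In [12] a sharp logarithmic lower bound, valid for all sampling sets, is obtained near the critical density in the uniform norm. At the critical density, Pavlov [14] characterized exponential Riesz bases through their generating functions, and Kozma and Lev [10] linked this criterion to the discrepancy of rotations. We also use generating functions, but need their size rather than a boundedness criterion. Shah and Urschel [17] express the exponential growth rate of Vandermonde condition numbers through the potential of the limiting distribution of the nodes. For equidistributed nodes that rate is zero, and the effects found here are of a finer order. We know of no earlier sharp growth rate for the gain of a quasi-random sampling scheme.

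## 2. Quasi-Random Points and Their Noise Gain

Let us first relate (2) to the mean integrated square error $MISE(\hat f)=\mathbf E\|\hat f-f\|^2$. Let $\hat f$ minimize $(T/n)\sum_j(y_j-g(\tau_j))^2+\int_{|t|>T}g^2$ over $g\in BL(\Omega)$. This is an orthogonal projection, so $D(\hat f-f)\le (T/n)\sum_j z_j^2+\int_{|t|>T}f^2$.

Conversely, take $f$ with $D(f)=\sigma^2T/n$ and $\|f\|^2\ge\Gamma D(f)/2$. In white Gaussian noise, every test between $f$ and $-f$ has average error probability above $1/7$. Hence, for such noise and for signals with energy at most $\sigma^2T/n$ outside $[-T,T]$,

$$\frac{\sigma^2T}{14n}\,\Gamma\le\inf_{\hat f}\sup_f MISE(\hat f)\le4\sigma^2T\,\Gamma . \tag{3}$$

The gain depends on the arithmetic of $n$. Let $\vartheta=[0;a_1,a_2,\ldots]$ have convergents $p_i/q_i$, with $q_0=1$, and put $d_i=|q_i\vartheta-p_i|$. The number $\vartheta$ is *badly approximable* if the $a_i$ are bounded. Every $n$ has a unique Ostrowski expansion $n=\sum_i b_iq_i$, in which $0\le b_0<a_1$, $0\le b_i\le a_{i+1}$, and $b_{i-1}=0$ whenever $b_i=a_{i+1}$. The partial sums $n_i=\sum_{l<i}b_lq_l$ satisfy $n_i<q_i$. We shall use the classical formula [13], [5]

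$$S(n):=\sum_{j=1}^n\Big(\mathrm{frac}(j\vartheta)-\frac12\Big)=\sum_i\xi_i,\qquad \xi_i=(-1)^{i+1}\frac{b_i}2\big(1-d_i(2n_i+b_iq_i+1)\big). \tag{4}$$

Summing from the leading digit downwards, define for $s\ge0$

$$W(s)=-\sum_{i:\ q_i>(n+1)e^{-s}}\xi_i,\qquad u(s)=2\int_0^sW(s')\,ds' .$$

It will turn out that $2W(s)$ is, up to $O(1)$, the smoothed surplus of sampling points within $e^s$ mean spacings of the origin. The distance from the Nyquist rate enters through

$$\delta=1-\frac{n}{\rho(n+1)},\qquad L=\log\frac1\delta .$$

For $\rho\ge1$ we have $L\le\log(n+1)$, with equality at $\rho=1$. Finally, let $\underline u$ be the greatest nondecreasing convex minorant of $u$ on $[0,L]$, and let

$$M=\max_{0\le s\le L}\big(u(s)-\underline u(s)\big).$$

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\vartheta$ unless stated otherwise.

## 3. The Growth Rate of the Noise Gain

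Our basic result evaluates the gain from the digits of $n$.

**Theorem 1** *Let $\vartheta$ be badly approximable. Then, uniformly in $n\ge1$ and $\rho\ge1$,*

$$\log\Gamma(n,\rho)=2M+O\big(1+L\log(2+L)\big).$$

The main term can be of order $L^2$. Maximizing it over $n$ gives the following.

**Theorem 2** *(a) If the irrational $\vartheta$ is not badly approximable, then $\Gamma^*(\rho)=\infty$ for every $\rho\ge1$.*

*(b) If $\vartheta$ is badly approximable, then $\Gamma^*(\rho)<\infty$ for every $\rho>1$, and for all small $\varepsilon>0$*

$$c\log^2(1/\varepsilon)\le\log\Gamma^*(1+\varepsilon)\le C\log^2(1/\varepsilon).$$

*(c) Let $\vartheta=[0;a,1,a,1,\ldots]=(\sqrt{1+4/a}-1)/2$ for an integer $a\ge1$, and put*

$$\eta=\frac{a+2+\sqrt{a^2+4a}}2,\qquad c_a=\frac1{(a+4)\log\eta}.$$

*Then, as $\varepsilon\to0$ and $N\to\infty$,*

$$\log\Gamma^*(1+\varepsilon)=c_a\log^2(1/\varepsilon)+O\big(\log(1/\varepsilon)\log\log(1/\varepsilon)\big),$$

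$$\max_{n\le N}\log\Gamma(n,1)=c_a\log^2N+O(\log N\log\log N).$$

The dividing condition in (a) and (b) is the one known to characterize quasi-uniformity of the points [6]. The choice $\vartheta=1/\varphi$ corresponds to $a=1$, with $c_1=1/(10\log\varphi)\approx0.208$. It does not give the best leading constant: $c_2\approx0.127$, and $c_a\to0$. By (b), however, no choice removes the squared logarithm.

For a typical sample size the gain is smaller, but it is still not polynomial.

**Theorem 3** *Let $\vartheta=1/\varphi$ and let $n$ be uniformly distributed on $\{1,\ldots,N\}$. Let $I(x)=\int_0^xB(v)\,dv$, where $B$ is standard Brownian motion, and let $\underline I$ be the greatest nondecreasing convex minorant of $I$ on $[0,1]$. Then, in distribution as $N\to\infty$,*

$$\frac{\log\Gamma(n,1)}{(\log N)^{3/2}}\longrightarrow4\kappa\max_{[0,1]}(I-\underline I),\qquad\kappa^2=\frac1{60\sqrt5\,\log\varphi}.$$

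The limit is almost surely positive, since $I$ is almost surely not monotone. For fixed $\sigma$ and $\Omega$, (3) shows that both statements about $\log\Gamma(n,1)$ also hold for the logarithm of the minimax MISE in (3).

The defect can be repaired. Consider the points

$$\tau_j'=2T\,\mathrm{sgn}(j)\,\mathrm{dist}(j\vartheta,\mathbb Z),\qquad|j|\le n, \tag{5}$$

obtained from (1) by the tent map used in numerical integration [8]. Let $\Gamma'$ be their noise gain.

**Theorem 4** *Let $\vartheta$ be badly approximable. Then $\Gamma'(n,\rho)\le C\delta^{-C}$ for all $n\ge1$ and $\rho\ge1$. Moreover, for all small $\varepsilon>0$,*

$$c\,\varepsilon^{-1/2}\le\sup_n\Gamma'(n,1+\varepsilon)\le C\varepsilon^{-C}.$$

## 4. Proofs

Except in the proof of Theorem 2(a), $\vartheta$ is badly approximable. The $\xi_i$ are then bounded and the $q_i$ grow geometrically. Hence $W(0)=0$ and $|W(s)-W(s')|\le C(1+|s-s'|)$. In particular $|u'(s)|\le C(1+s)$ and $M\le C(1+L)^2$.

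Put $P=n+1$ and rescale time so that $T=P$. The bandwidth becomes $\pi(1-\delta)$, and the weight $T/n$ in (2) lies in $[1,2]$. The points (1) are the points in $(-P,P)$ of the set

$$\Lambda=\{\pm P(l+\mathrm{frac}(j\vartheta)):\ 0\le j\le n,\ l=0,1,2,\ldots\}.$$

Let $\nu$ be the counting measure of $\Lambda$ minus Lebesgue measure, and write $\nu(h)=\int h\,d\nu$. Errors will be expressed through

$$R_0=1+L\log(2+L),\qquad R(v)=R_0+\big(L+\log(e+v)\big)\log(e+v).$$

Treating $v\le(2+L)^4$ and $v>(2+L)^4$ separately shows that for every $C$ there is $C'$ with

$$CR(v)\le\tfrac12\sqrt v+C'R_0,\qquad v\ge0. \tag{6}$$

### 4.1 Counting the points

Two standard facts about the sequence $x+j\vartheta$ modulo 1 are needed, see [11], [6]. Any $k$ consecutive terms leave gaps between $c/k$ and $C/k$. Any $q_i$ consecutive terms place $q_i|J|+O(1)$ points in an arc $J$.

It follows that the number of points placed in $J$ by $k$ consecutive terms is

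$$k|J|+O\big(\log(2+k|J|)\big). \tag{7}$$

Indeed, split the terms into blocks according to the Ostrowski expansion of $k$. There are $O(\log(2+k|J|))$ blocks with $q_i\ge1/|J|$. The remaining $O(1/|J|)$ terms are $c|J|$-separated and contribute $O(1)$.

Consequently $\Lambda$ has gaps in $[c,C]$, and $|\nu(J)|\le C\log(2+|J|)$ for every interval $J$. Continuous test functions obey a better bound.

**Lemma 1** *Let $\chi$ be a Lipschitz function on the circle with mean zero. Suppose that $\chi'$ has variation at most $V$ and is constant off an arc of length at most $\ell$. Then, for $q=q_i$ and all $x$,*

$$\Big|\sum_{j=0}^{q-1}\chi(x+j\vartheta)\Big|\le CVq^{-1}\log(2+q\ell).$$

*Proof.* Let $H_k(x)=\sum_{j=0}^{k-1}\chi(x+j\vartheta)$. Up to a constant, $\chi'$ is an integral of indicators of subarcs of the given arc against a signed measure of mass at most $V$. Since $\chi'$ has mean zero, (7) gives $|H_k'|\le A:=CV\log(2+q\ell)$ for $k\le q$. Now

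$$H_q(x+k\vartheta)-H_q(x)=H_k(x+q\vartheta)-H_k(x),$$

and the right side is at most $A/q$ in modulus. The points $x+k\vartheta$, $k<q$, are $2/q$-dense, so $H_q$ has oscillation at most $3A/q$. Its mean is zero. ∎

Let $\psi(t)=\min(1,\log^+(e/|t|))$ and $\psi_k(t)=\psi(e^{-k}t)$ for integers $k\ge0$. The function $\psi_k$ is supported in an interval of length less than $6e^k$, and $\psi_k'$ has variation at most $Ce^{-k}$. Write $s_t=\log^+|t|$. Then $1-\psi_k(t)$ is the length of $[k,k+1]\cap[0,s_t]$, so

$$s_t=\sum_{k\ge0}\big(1-\psi_k(t)\big). \tag{8}$$

**Lemma 2** *For all real $x$ and $k\ge0$ we have $\nu(\psi_k(\cdot-x))=2\psi_k(x)W(k)+O(1)$.*

*Proof.* Put $h=\psi_k(\cdot-x)$ and $r=e^k$. Define a function on the circle by

$$\chi(v)=\sum_{l\ge0}h(P(v+l))-\frac1P\int_0^\infty h,\qquad0\le v<1.$$

Then $\int_{[0,\infty)}h\,d\nu=\sum_{j=0}^n\chi(j\vartheta)$. The function $\chi$ has mean zero and variation $O(1)$, so it is $O(1)$. Off an arc of length at most $6r/P$ it is a constant of size $O(r/P)$. Its only jump is $h(0)$, at $0$.

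Let $n'=\sum_{q_i\le P/r}b_iq_i$, so that $n'\le CP/r$. The points $j\vartheta$, $1\le j\le n'$, are $cr/P$-separated, and $O(1)$ of them lie in the arc. Thus the terms with $j\le n'$ contribute $O(1)$.

The indices $n'<j\le n$ split into $b_i$ blocks of length $q_i$ for each $q_i>P/r$. The function $\chi_1(v)=\chi(v)+h(0)(\mathrm{frac}(v)-\frac12)$ is continuous and satisfies Lemma 1 with $V\le CP/r$ and $\ell=6r/P$. Its sum over these indices is therefore bounded by

$$C\sum_{q_i>P/r}\frac{P}{rq_i}\log\Big(2+\frac{6rq_i}P\Big)=O(1).$$

By (4), the sum of $\chi$ over the same indices is

$$-h(0)\big(S(n)-S(n')\big)+O(1)=h(0)W(k)+O(1).$$

The negative half-line gives the same contribution. ∎

### 4.2 The generating function

Let $Z\ni0$ be a symmetric set with gaps in $[c,C]$. Define $\nu_Z$ as for $\Lambda$, and assume that $\nu_Z([0,t])=O(\log(2+t))$. Put $\mathrm d(z,Z)=\min(1,\mathrm{dist}(z,Z))$ and

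$$G_Z(z)=z\prod_{\lambda\in Z,\ \lambda>0}\Big(1-\frac{z^2}{\lambda^2}\Big),\qquad g_Z(z)=\frac{|G_Z(z)|\,e^{-\pi|\mathrm{Im}\,z|}}{\mathrm d(z,Z)}.$$

By continuity, $g_Z(\lambda)=|G_Z'(\lambda)|$ for $\lambda\in Z$. Replacing $\log$ by $\log^+$ in the series for $\log|G_Z|$ changes it by $-\log\mathrm d(z,Z)+O(1)$. Also $\int(\log|t-z|-\log|t|)\,dt=\pi|\mathrm{Im}\,z|$, with symmetric limits at infinity. Hence, with the same convention,

$$\log g_Z(z)=\int\big(\log^+|t-z|-\log^+|t|\big)\,d\nu_Z(t)+O(1). \tag{9}$$

The derivative of the integrand is at most $\min(1,|t-z|^{-1})+\min(1,|t|^{-1})$ in modulus, and it is $O(|z|/t^2)$ for $|t|>2|z|+2$. Integration by parts gives

$$|\log g_Z(z)|\le C\log^2(2+|z|). \tag{10}$$

If $\nu_Z([0,t])$ is bounded, the square can be omitted.

For $Z=\Lambda$ we write $G$ and $g$. Put $U(x)=u(\min(s_x,L))$.

**Lemma 3** *For real $x,y$ and every integer $K\ge\log(e+|x-y|)$,*

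$$\log\frac{g(x)}{g(y)}=u(\min(s_x,K))-u(\min(s_y,K))+O(K). \tag{11}$$

*Consequently,*

$$\log\frac{g(x)}{g(y)}=U(x)-U(y)+O\big(R(\delta|x-y|)\big). \tag{12}$$

*Proof.* Let $h_k=\psi_k(\cdot-y)-\psi_k(\cdot-x)$. Its variation is at most $C|x-y|e^{-k}$. By (8) and (9),

$$\log\big(g(x)/g(y)\big)=\sum_{k\ge0}\nu(h_k)+O(1).$$

The variation bound justifies termwise integration, after integrating by parts.

For $k\ge K$ the function $h_k$ is supported in an interval of length $7e^k$. The bound on $|\nu(J)|$ gives $|\nu(h_k)|\le C(k+1)e^{K-k}$, and these terms sum to $O(K)$. For $k<K$ apply Lemma 2 and note that

$$\sum_{k<K}2\big(1-\psi_k(x)\big)W(k)=u(\min(s_x,K))+O(K).$$

This proves (11). For (12), take $K=\lceil L+\log(e+\delta|x-y|)\rceil$ and use $|u'|\le CK$ on $[L,K]$. ∎

We also need a multiplier of Ingham's type [9]. With $\mathrm{sinc}\,w=(\sin w)/w$, let $\Phi(z)=\prod_{k\ge1}\mathrm{sinc}(z/(3k^{3/2}))$. Since $|\mathrm{sinc}\,w|\le e^{|\mathrm{Im}\,w|}\min(1,1/|w|)$ and $\sum k^{-3/2}<3$,

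$$\Phi(0)=1,\qquad|\Phi(z)|\le C\exp\big(|\mathrm{Im}\,z|-\sqrt{|z|}\big). \tag{13}$$

### 4.3 The upper bound in Theorem 1

Let $f\in BL(\pi(1-\delta))$. Fix a real $x\notin\Lambda$ and put $s=\min(s_x,L)$. The minorant $\underline u$ has a supporting line at $s$ with slope in $[0,C(1+L)]$. Round this slope up to an integer $m$. For $\lambda\in\Lambda$ and $s'=\min(s_\lambda,L)$ we then have

$$U(x)-U(\lambda)\le M+L+m(s-s'). \tag{14}$$

The last term will be cancelled by a polynomial factor. With $\mathrm i=\sqrt{-1}$, let

$$F(z)=f(z)\Big(\frac{z+\mathrm i}{x+\mathrm i}\Big)^m\Phi(\delta(z-x)).$$

By (10) and (13), $F/G$ tends to zero uniformly on large circles centered at $0$ that pass through midpoints of gaps of $\Lambda$. The residue theorem gives

$$f(x)=\sum_{\lambda\in\Lambda}\frac{F(\lambda)G(x)}{G'(\lambda)(x-\lambda)},\qquad\text{so}\qquad|f(x)|\le\sum_{\lambda\in\Lambda}|F(\lambda)|\frac{g(x)}{g(\lambda)}. \tag{15}$$

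Observe that

$$\Big|\frac{\lambda+\mathrm i}{x+\mathrm i}\Big|e^{s-s'}\le\sqrt2\,\frac{\max(1,\delta|\lambda|)}{\max(1,\delta|x|)}\le\sqrt2\,(1+\delta|x-\lambda|).$$

The $m$-th power of the right side is $\exp O(R(\delta|x-\lambda|))$. Combining (12)–(15) with (6) yields

$$|f(x)|\le e^{M+CR_0}\sum_{\lambda\in\Lambda}|f(\lambda)|\exp\big(-\tfrac12\sqrt{\delta|x-\lambda|}\big).$$

The last factor has sum over $\lambda$, and integral over $x$, at most $C/\delta=Ce^L$. By the Cauchy–Schwarz inequality,

$$\|f\|^2\le e^{2M+CR_0}\sum_{\lambda\in\Lambda}f^2(\lambda). \tag{16}$$

It remains to remove the points with $|\lambda|\ge P$. Each is an endpoint of an interval $J_\lambda\subset\{|t|\ge P\}$ of length $c\le1$, and these intervals can be taken disjoint. Let $p$ be the Taylor polynomial of $f$ at $\lambda$ of degree $k-1$. On $J_\lambda$ we have $|f-p|\le\|f^{(k)}\|_{L^2(J_\lambda)}/(k-1)!$. Expansion in Legendre polynomials gives $p^2(\lambda)\le c^{-1}k^2\int_{J_\lambda}p^2$. Since $\|f^{(k)}\|\le\pi^k\|f\|$,

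$$\sum_{|\lambda|\ge P}f^2(\lambda)\le Ck^2\Big(\int_{|t|>P}f^2+\frac{\pi^{2k}}{((k-1)!)^2}\|f\|^2\Big).$$

Insert this in (16) with $k=\lceil C_1(1+L)^2\rceil$. If $C_1$ is large, the coefficient of $\|f\|^2$ on the right is below $1/2$. Hence $\|f\|^2\le e^{2M+CR_0}D(f)$. ∎

### 4.4 The lower bound in Theorem 1

Since $\Lambda$ is separated, the Plancherel–Pólya inequality gives $D(f)\le C\|f\|^2$, so $\Gamma\ge c$. We may therefore assume that $M>0$ and that $L$ exceeds a large constant. The extremal signal will be obtained from $G$ by deleting some of its zeros.

Let $u-\underline u$ attain its maximum at $s_0$. To the left of a minimum point of $u$ the function $\underline u$ is constant, and to the right it is the convex envelope of $u$. Hence $\underline u$ is affine, with slope $m_0\ge0$, on an interval $[s_1,s_2]\ni s_0$ such that

$$u(s_2)=\underline u(s_2),\qquad\text{and}\quad u(s_1)=\underline u(s_1)\ \text{ unless }m_0=0.$$

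Put $m_1=\lceil m_0\rceil$ and $m_2=\lceil\sup_{[0,L]}|u'|\rceil$. Both are $O(L)$. Define

$$w(s)=\underline u(s_1)+m_1(s-s_1)_++m_2(s-s_2)_+ .$$

Then

$$w(s_0)\le u(s_0)-M+L,\qquad w(s)\ge u(\min(s,L))\quad\text{for }s\ge s_2. \tag{17}$$

Divide the positive points of $\Lambda$ into classes $0,1,2$ by their rank modulo 3. Every positive number is within a constant $A\ge1$ of each class.

Let $Z_0$ consist of the points of class 0 nearest to $l/(2\delta)$, $l\ge1$, together with their negatives. Put $Q_0(z)=\prod_{\mu\in Z_0,\ \mu>0}(1-z^2/\mu^2)$. The set $\{0\}\cup2\delta Z_0$ is a perturbation of $\mathbb Z$ by at most $1/4$. Applying (10) to it, without the square, gives

$$|Q_0(z)|=\mathrm d(z,Z_0)\exp\big(2\pi\delta|\mathrm{Im}\,z|+O(L+\log(e+\delta|z|))\big). \tag{18}$$

For $k=1,2$ let $Z_k$ consist of the points of class $k$ nearest to $4Ale^{s_k}$, $1\le l\le m_k$. Put $Q_k(z)=\prod_{\mu\in Z_k}e^{-s_k}(z-\mu)$. For real $x$,

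$$|Q_k(x)|=\mathrm d(x,Z_k)\exp\big(m_k(s_x-s_k)_++O(R_0)\big), \tag{19}$$

where $\mathrm d(x,\emptyset)=1$. Indeed, if $|x|\ge10Am_ke^{s_k}$, each factor is within a factor 2 of $|x|e^{-s_k}$ in modulus. Otherwise all factors except the one from the nearest zero have modulus in $[1,Cm_k]$. The remaining one has modulus between $e^{-L}\mathrm d(x,Z_k)$ and $Cm_k\mathrm d(x,Z_k)$.

Let $x_0\in[e^{s_0},e^{s_0}+C]$ be the midpoint of a gap of $\Lambda$, and define

$$f(z)=e^{-\underline u(s_1)}\,\frac{G(z)\,\Phi(\delta(z-x_0))}{Q_0(z)Q_1(z)Q_2(z)}.$$

This function is entire and real on the real line. By (10), (13) and (18), its exponential type is at most $\pi-2\pi\delta+\delta\le\pi(1-\delta)$. Since $g(0)=1$, formulas (12), (18) and (19) give, for real $x$,

$$|f(x)|=\frac{\mathrm d(x,\Lambda)}{\prod_{k=0}^2\mathrm d(x,Z_k)}\,|\Phi(\delta(x-x_0))|\,\exp\big(U(x)-w(s_x)+O(R(\delta|x|))\big).$$

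The $Z_k$ are disjoint subsets of the separated set $\Lambda$. So the first factor, extended by continuity, is at most $C$ everywhere and at least $c$ at $x_0$. Also $\delta x_0\le C$. By (6), (13) and (17),

$$|f(x_0)|\ge e^{M-CR_0},\qquad|f(x)|\le\exp\big(U(x)-w(s_x)+CR_0-\tfrac12\sqrt{\delta|x|}\big). \tag{20}$$

In particular $f\in BL(\pi(1-\delta))$ by the Paley–Wiener theorem.

The function $f$ vanishes on $\Lambda\setminus(Z_0\cup Z_1\cup Z_2)$. We claim that $U(x)-w(s_x)\le CR_0$ on $Z_0\cup Z_1\cup Z_2$ and for $|x|\ge P$.

- On $Z_0\cup Z_2$, and for $|x|\ge P\ge e^L$, we have $s_x\ge s_2-1$. The claim follows from (17), since $u$ and $w$ have slopes $O(L)$.
- If $Z_1$ is not empty, then $u(s_1)=w(s_1)$, and $0\le s_x-s_1\le C+\log L$ on $Z_1$. The slope bound again gives the claim.

By (20), $D(f)\le e^{CR_0}$. On the other hand, $\|f\|^2\ge f^2(x_0)\ge e^{2M-CR_0}$, because the bandwidth is at most $\pi$. Theorem 1 is proved. ∎

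### 4.5 Proof of Theorem 2

(a) Choose $i$ with $k=\lfloor\sqrt{a_{i+1}}\rfloor$ large, and take $n=T=kq_i$, $\Omega=\pi/\rho$. For $j\le n$ we have $|j\vartheta-jp_i/q_i|\le1/n$. Thus all $\tau_j$ lie within distance 1 of $k\mathbb Z$, with at most $2k+1$ of them near each multiple of $k$. The signal $f(t)=\mathrm{sinc}(\Omega(t-k/2))$ has fixed norm, while $D(f)\le C\rho^2/k$. Let $k\to\infty$.

(b) For $\rho=1+\varepsilon$ we have $L\le\log(1+1/\varepsilon)$. Finiteness and the upper bound follow from $M\le C(1+L)^2$.

For the lower bound, monotonicity of $\underline u$ gives

$$M\ge u(0)-u(L)=-u(L). \tag{21}$$

Take $n=\sum_{l=1}^Kq_{lp+1}$, where $p$ is a fixed large even integer. The indices $i=lp+1$ are odd. They satisfy $d_iq_i<q_i/q_{i+1}\le1-c$ and $d_i(2n_i+1)\le C2^{-p/2}$, so the corresponding $\xi_i$ exceed a positive constant. Therefore $W(s)\le C-cs$ on $[0,L]$, and $M\ge cL^2-CL$. For $n\ge1/\varepsilon$ we have $L=\log(1/\varepsilon)+O(1)$, and Theorem 1 applies.

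(c) The extreme values of $S(n)$ have been studied in [5], [16]. We need a bound for every range of digits, which we derive directly.

*Even indices.* We show that $\xi_i\le0$ for even $i\ge2$. Here $1/d_i=q_{i+1}+\alpha q_i$ with $\alpha=[0;1,a,1,a,\ldots]$. The fraction $q_{i-1}/q_i$ is an even convergent of $\alpha$, hence smaller than $\alpha$. So $1/d_i>aq_i+2q_{i-1}$.

If $b_i=a$, then $n_i<q_{i-1}$. If $b_i<a$, we use $n_i<q_i\le2q_{i-1}$. In both cases $2n_i+b_iq_i+1\le aq_i+2q_{i-1}$, as required.

*Odd indices.* The sequences $q_{2k+1}$ and $d_{2k+1}$ satisfy $v_{k+1}=(a+2)v_k-v_{k-1}$, whose characteristic roots are $\eta^{\pm1}$. Their product tends to

$$\gamma=\frac1{1+2\vartheta}=\sqrt{\frac a{a+4}}=\frac{\eta-1}{\eta+1}.$$

Thus $d_{2k+1}q_{2l+1}=\gamma\eta^{l-k}+O(\eta^{-k-l})$.

Write $\beta_k=b_{2k+1}\in\{0,1\}$ and $x_k=2\beta_k-1$. Deleting the even digits from $n_{2k+1}$ can only increase $\xi_{2k+1}$. Let $k$ and $l$ range over the same $J$ consecutive integers. Using (4) and $\sum_{l\in\mathbb Z}\eta^{-|l|}=1/\gamma$, we get

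$$\sum_k\xi_{2k+1}\le\frac12\sum_k\beta_k-\frac\gamma2\sum_{k,l}\beta_k\beta_l\eta^{-|k-l|}+O(1)=\frac J8-\frac\gamma8\sum_{k,l}x_kx_l\eta^{-|k-l|}+O(1).$$

The symbol of the last quadratic form is a Poisson kernel. Its minimum is $\gamma$, attained at frequency $\pi$. Hence

$$\sum_k\xi_{2k+1}\le\frac{(1-\gamma^2)J}8+O(1)=\frac J{2(a+4)}+O(1). \tag{22}$$

Equality holds, up to $O(1)$, when the even digits vanish and the $x_k$ alternate.

*Conclusion.* By (22) and the sign of the even terms, $W(s')-W(s)\ge-\frac12c_a(s'-s)-C$ for $s\le s'$. So the running supremum $V(s)$ of $W(s)+c_as/2$ is nonnegative, nondecreasing, and exceeds $W(s)+c_as/2$ by at most $C$. On $[0,L]$ this gives

$$2\int_0^sV-\tfrac12c_aL^2-2CL\le u(s)\le2\int_0^sV.$$

The left side is nondecreasing and convex. Thus $2M\le c_aL^2+O(L)$ for every $n$.

For $n=q_1+q_5+\cdots+q_{4K+1}$, equality in (22) gives $W(s)=-c_as/2+O(1)$ on $[0,L]$. Then (21) gives $2M\ge c_aL^2-O(L)$. Successive values of this $n$ have bounded ratio, so both assertions follow from Theorem 1. ∎

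### 4.6 Proof of Theorem 3

For $\vartheta=1/\varphi$ the digits are zeros and ones, with no two ones adjacent. Since $d_iq_l=\varphi^{l-i}/\sqrt5+O(\varphi^{-i-l})$, formula (4) becomes

$$\xi_i=(-1)^{i+1}X_i+O(\varphi^{-i}),\qquad X_i=\frac{b_i}2\Big(1-\frac1{\sqrt5}-\frac2{\sqrt5}\sum_{l\ge1}b_{i-l}\varphi^{-l}\Big),$$

where digits of negative index are zero.

Consider the stationary Markov chain on $\{0,1\}$ with transition probabilities $p_{00}=\varphi^{-1}$, $p_{01}=\varphi^{-2}$ and $p_{10}=1$. Every admissible $k$-step path from 0 to 0 has probability $\varphi^{-k}$. The digits of a uniform integer in $[0,q_k)$ thus follow this chain conditioned on $b_0=b_k=0$.

Let $K$ be the index of the leading digit of $N$. The set $\{0,\ldots,N-1\}$ is the disjoint union, over the nonzero digits $b_k(N)$, of the integer intervals $\sum_{i>k}b_i(N)q_i+[0,q_k)$. With probability $1-o(1)$, the number $n$ lies in such an interval with $k\ge K-K^{1/4}$.

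The chain mixes exponentially. Hence the digits of $n$ with $K^{1/4}\le i\le K-2K^{1/4}$ can be coupled to agree with the stationary chain with probability $1-o(1)$. Changing the other digits alters each partial sum of $(-1)^{i+1}X_i$ by $O(K^{1/4})=o(\sqrt K)$.

For the stationary chain, the variables $X_{2l-1}-X_{2l}$ are bounded, stationary and centered. They depend on remote digits with exponentially small weights. The invariance principle for functions of a uniformly mixing sequence [3, Theorem 21.1] therefore applies, provided their asymptotic variance is positive.

Beck's central limit theorem [1] states that $S(n)/\sqrt{\log N}$ tends in law to the centered normal distribution with variance $\kappa^2$; see also [4] for this constant. This identifies the asymptotic variance and shows that it is positive.

Now $L=\log(n+1)=\log N+O(1)$ in probability, and $\log q_i=i\log\varphi+O(1)$. Summing from the leading digit downwards, we find that the process $W(Lx)/\sqrt L$, $0\le x\le1$, converges in law to $\kappa B$. Therefore $u(Lx)/L^{3/2}$ converges in law to $2\kappa I$ in $C[0,1]$.

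The functional $\max(u-\underline u)$ is positively homogeneous and 2-Lipschitz in the uniform norm. Since $R_0=o(L^{3/2})$, Theorem 1 completes the proof. ∎

### 4.7 Proof of Theorem 4

Rescale so that $2T=P'=2n+1$. The points (5) are then the points in $(-T,T)$ of the symmetric periodic set

$$\Lambda_n'=\{P'(l+j\vartheta):\ |j|\le n,\ l\in\mathbb Z\}.$$

The bandwidth is $\pi(1-\delta')$ with $\delta'\ge\delta/2$.

Repeat the proof of Lemma 2, periodizing $h$ over all $l\in\mathbb Z$ and splitting the indices by the expansion of $P'$. The function $\chi$ now has no jump, so the lemma holds with $W=0$. Then (11) gives $g(x)/g(y)\le(e+|x-y|)^C$. Formula (15), with $m=0$ and $\delta'$ in place of $\delta$, yields (16) with the constant $C\delta^{-C}$. The exterior points are removed as before. This proves both upper bounds.

For the lower bound, take a large odd denominator $q=q_i=2n+5$ and rescale so that $2T=q$. The bandwidth is at least $\pi(1-\varepsilon-5/q)$. The set $Z=\Lambda'_{n+2}$ comes from a single block of length $q$. Lemma 1 gives

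$$|\nu_Z(\psi_k(\cdot-x))|\le C(k+1)e^{-k}.$$

By (8) and (9), $c\le g_Z\le C$ on the real line.

The points of $Z\cap(-T,T)$ with $j=n+1$ and $j=n+2$ are not sampled. One of them, say $\lambda_0$, is at distance at least $cq$ from $\pm T$. The signal $h(t)=G_Z(t)/(t-\lambda_0)$ belongs to $BL(\pi)$ and vanishes at all sampling points. It satisfies $\|h\|\ge c$ and $|h(t)|\le C/(1+|t-\lambda_0|)$.

By the Hausdorff–Young inequality, the Fourier transform of $h$ has $L^4$ norm at most $C$. So the projection $f$ of $h$ onto the permitted band satisfies $\|h-f\|^2\le C\sqrt{\varepsilon+5/q}$. The Plancherel–Pólya inequality, applied to $h-f$, gives $D(f)\le C\sqrt{\varepsilon+5/q}+C/q$. Infinitely many $q_i$ are odd, and we let $q\to\infty$. ∎

## 5. Concluding Remarks

For badly approximable $\vartheta$, the points (1) are stable at every fixed rate above the Nyquist rate. Their gain near that rate is governed by the Ostrowski digits of the sample size. The schemes (1) and (5) have gaps and discrepancies of the same orders, yet the logarithms of their worst gains are of order $\log^2(1/\varepsilon)$ and $\log(1/\varepsilon)$, respectively. The order of the discrepancy alone therefore does not determine stability near the Nyquist rate.

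These results do not conflict with [15], where $\rho\to\infty$. They are asymptotic, and the error terms depend on $\vartheta$, so the smaller constants $c_a$ need not bring an advantage at moderate $\varepsilon$. We have not determined the exact exponent in Theorem 4, nor the leading constant in Theorem 2 outside the family treated in part (c).
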